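# Why Can We Learn Correlated Equilibria in Many-Player Markov Games? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an $m$-player general-sum Markov game with $H$ steps, $S$ states and at most $A_{\max}$ actions per player. Song, Mei and Bai proved that an $\varepsilon$-Correlated Equilibrium (CE) can be learned in $\widetilde O(H^6SA_{\max}^2/\varepsilon^2)$ episodes, and an $\varepsilon$-Coarse Correlated Equilibrium (CCE) in $\widetilde O(H^5SA_{\max}/\varepsilon^2)$ episodes. We give one short, self-contained proof of both bounds, with $H^5$ in each, explicit constants and no lower-order term. The idea is to track the reciprocal of the weight that a player puts on a deviation. This gives a single supermartingale, which replaces the swap-regret reduction, the analysis of Follow-the-Regularized-Leader (FTRL), and the concentration of loss estimates. The same idea also proves the CE theorem for its original algorithm.

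## 1 Introduction

The number of joint actions in a game grows exponentially with the number of players, and so does the cost of learning a Nash equilibrium (Rubinstein, 2016). The main theorem of Song, Mei and Bai (2021) shows that correlated equilibria of Markov games escape this growth. Independent learners find one after a number of episodes that is polynomial in the largest individual action set and logarithmic in $m$.

Most of the difficulty lies in a high-probability bound on swap regret under bandit feedback. The original proof needs a weighted version of this bound. The simplest proof we know, due to Mao et al. (2022), removes the weights by working in stages. It still reduces swap regret to external regret, applies a regret bound to estimated losses, and then controls the estimation errors. We therefore ask:

> **Question:** Can the theorem be proved in full, including the bandit bound, by a short direct calculation?

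We show that it can.

- We prove the CE and CCE sample complexities together (Theorem 2). Appendices A and B contain the whole proof. The only outside tools are the Markov and Azuma–Hoeffding inequalities and the existence of stationary distributions for finite Markov chains.
- The bandit bound follows from two uses of Bernoulli's inequality and one supermartingale (Lemma B.1). It covers external and swap regret at once.
- Theorem 2 uses a simplified algorithm. We also prove the CE theorem for the original CE-V-Learning algorithm (Theorem 3). This is done in Appendix C, on which Theorem 2 does not depend.

### 1.1 Related work

**V-learning.** V-learning and certified policies are due to Bai, Jin and Yu (2020). Song et al. (2021), Jin et al. (2021) and Mao and Başar (2021) extended them to general-sum games, and Jin et al. obtained the factor $H^5$ for CE. The closest work to ours is Mao et al. (2022), whose stage-based algorithm remains the starting point of recent papers (Liu et al., 2026; Huang et al., 2026). We take our outer loop and output policy from them. The stage schedule comes from Zhang, Zhou and Ji (2020), and the recursion with factor $1+1/H$ from Jin et al. (2018).

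**Swap regret.** The standard reductions to external regret are those of Blum and Mansour (2007) and Ito (2020). Huang and Pan (2023) give a refined high-probability bandit analysis. Keeping exponential weights over maps and playing a fixed point is the $\Phi$-Hedge method (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007), which Bai et al. (2022) analyze under bandit feedback.

**High-probability bandit bounds.** Our subroutine is Exp4 (Auer et al., 2002) with the experts of $\Phi$-Hedge and a logarithmic loss estimate. That estimate appears in Neu's (2015) analysis of implicit exploration; see also Audibert and Bubeck (2010). Neu uses a supermartingale to control the estimates and combines it with a separate deterministic regret bound. What we add is the potential that does both jobs at once, and its extension to random weights in Appendix C.

## 2 Preliminaries

**Markov games.** Each episode starts at a fixed state $s_1$ and lasts $H$ steps. At step $h$ in state $s$, the players choose a joint action $\boldsymbol a\in\prod_{i=1}^m[A_i]$. Player $i$ receives $r_{h,i}(s,\boldsymbol a)\in[0,1]$, and the next state is drawn from $\mathbb P_h(\cdot\mid s,\boldsymbol a)$. There are $S$ states, and $A_{\max}=\max_iA_i$.

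**Correlated policies and deviations.** A correlated policy $\pi$ recommends joint actions using the history and a hidden random seed. Let $V_{1,i}^\pi(s_1)$ be the expected total reward of player $i$.

Fix a nonempty set $\Psi_i$ of maps $[A_i]\to[A_i]$ for each player. A *deviation* $\phi$ of player $i$ selects a map $\psi\in\Psi_i$ at each step, using the history $(s_1,\boldsymbol a_1,\dots,s_h)$ and private randomness. She then plays $\psi(a_i)$ in place of her recommendation $a_i$. The resulting policy is $\phi\diamond\pi$. Likewise, for a distribution $\mu$ over her actions or over joint actions, $\psi\diamond\mu$ is the law obtained by applying $\psi$ to her action.

**Definition 1 (CE and CCE).** Suppose that $V_{1,i}^{\phi\diamond\pi}(s_1)-V_{1,i}^{\pi}(s_1)\le\varepsilon$ for every player $i$ and deviation $\phi$. Then $\pi$ is an *$\varepsilon$-CE* if each $\Psi_i$ consists of all $A_i^{A_i}$ maps, and an *$\varepsilon$-CCE* if each $\Psi_i$ consists of the $A_i$ constant maps.

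These are the notions of Song et al. The first allows all history-dependent strategy modifications. The second allows all history-dependent policies that ignore the recommendations.

**Learning setting.** The players interact with the unknown game for $K$ episodes. Our learners see only the states and their own actions and rewards, and they randomize independently.

**Azuma–Hoeffding inequality.** Let $X_1,\dots,X_n$ be martingale differences such that, given the past, $X_j$ lies in an interval of deterministic length $c_j$. Then $\Pr(\sum_jX_j\ge v)\le\exp(-2v^2/\sum_jc_j^2)$ for $v>0$.

## 3 Efficient Learning of CE and CCE

### 3.1 Algorithm description

Each player runs the following bandit algorithm at every pair $(h,s)$.

> **Algorithm 1: Bandit subroutine with maps $\Psi$ and rate $\eta>0$**
>
> Start with the uniform distribution $q$ on $\Psi$. In each round:
> 1. Find an action distribution $\mu$ with $\mu=\sum_{\psi}q(\psi)\,\psi\diamond\mu$.
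> 2. Play $a\sim\mu$ and observe a loss $\ell\in[0,1]$.
> 3. Set $x=1+\eta\ell/\mu(a)$, and replace $q$ by $q^+(\psi)\propto q(\psi)\,x^{-(\psi\diamond\mu)(a)}$.

In step 1, $\mu$ is any stationary distribution of the chain that moves from $b$ to $\psi(b)$ with $\psi\sim q$.

The visits to each $(h,s)$ are divided into consecutive *stages*, with lengths
$$n_1=H,\qquad n_{\tau+1}=n_\tau+\lfloor n_\tau/H\rfloor .$$
All players see the same states, so they agree on the stages. Player $i$ uses the parameters
$$L_i=\log\big(3mHSK|\Psi_i|^2/p\big),\qquad \beta_{n,i}=H\sqrt{A_iL_i/n}.$$

> **Algorithm 2: Stage-based V-learning for player $i$**
>
> Initialize $\overline V_{h,i}(s)=H-h+1$ for all $s$ and $h\le H+1$. At each visit to $(h,s)$, with $n$ the length of the current stage:
> 1. If the visit opens the stage, restart Algorithm 1 at $(h,s)$ with $\Psi_i$ and $\eta=\sqrt{L_i/(A_in)}$.
> 2. Play the action it draws, and observe the reward $r$ and next state $s'$. Set $y=r+\overline V_{h+1,i}(s')$ and return the loss $1-y/H$ to it.
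> 3. If the visit closes the stage, let $\bar y$ be the stage's average of $y$, and set $\overline V_{h,i}(s)=\min\{H-h+1,\ \bar y+3\beta_{n,i}\}$.

Let $\mu_h^j$ be the product of the players' action distributions at step $h$ of episode $j$. Let $B_h^k(s)$ be the set of episodes in the last stage of $(h,s)$ completed before episode $k$. It is empty if there is no such stage.

> **Algorithm 3: Certified policy $\widehat\pi$**
>
> Draw a shared pointer $k$ uniformly from $[K]$. For $h=1,\dots,H$:
> 1. If $B_h^k(s_h)$ is empty, recommend a fixed joint action for the rest of the episode.
> 2. Otherwise draw $j$ uniformly from $B_h^k(s_h)$, recommend $\boldsymbol a\sim\mu_h^j$, and set $k\leftarrow j$.

### 3.2 Overview of techniques

**One potential for the bandit.** Suppose that a map $\psi$ would lower the expected loss of a round by $g$. We show that the round multiplies $1/q(\psi)$ by at most $e^{-\eta g+\eta^2A_i}$ in expectation. This reciprocal starts at $|\Psi|$ and cannot fall below $1$, so the gains $g$ are unlikely to have a large sum. We never compare estimated losses with true ones, and $\Psi$ matters only through its size.

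**No lower value estimates.** The pointer in Algorithm 3 only moves backward. The true value of continuing from pointer $k$ is therefore determined before training episode $k$ begins, and Azuma–Hoeffding applies to it directly, as in single-agent analyses. This removes the pessimistic value functions of earlier proofs and the induction that justifies them.

### 3.3 Theoretical guarantee

Let $\iota=2\log(4mHSA_{\max}K/p)$.

**Theorem 2 (Learning CE and CCE).** *Let $p\in(0,1)$, and let all players run Algorithm 2 for $K$ episodes. With probability at least $1-p$, every player $i$ and deviation $\phi$ satisfy*
$$V_{1,i}^{\phi\diamond\widehat\pi}(s_1)-V_{1,i}^{\widehat\pi}(s_1)\le 31\sqrt{H^5SA_iL_i/K}.$$
*In particular, on this event:*

- *with all maps, $\widehat\pi$ is an $\varepsilon$-CE if $K\ge1000\,H^5SA_{\max}^2\iota/\varepsilon^2$;*
- *with constant maps, $\widehat\pi$ is an $\varepsilon$-CCE if $K\ge1000\,H^5SA_{\max}\iota/\varepsilon^2$.*

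**Theorem 3 (The original algorithm).** *There is an absolute constant $C$ such that, if all players run CE-V-Learning (restated in Appendix C) for*
$$K\ge C\left(\frac{H^6SA_{\max}^2\iota}{\varepsilon^2}+\frac{H^3S\iota^2}{\varepsilon}\right)$$
*episodes, its certified policy is an $\varepsilon$-CE with probability at least $1-p$.*

**Discussions.** Song et al. require $O(H^6SA_{\max}^2\iota/\varepsilon^2+H^4SA_{\max}\iota^3/\varepsilon)$ episodes for CE and $O(H^5SA_{\max}\iota/\varepsilon^2+H^4S\iota^3/\varepsilon)$ for CCE. Theorem 2 implies both sample complexities, including the logarithmic factors, and matches the rates of Jin et al. (2021) and Mao et al. (2022). The results of Song et al. on Markov potential games are independent of these, and we do not revisit them.

Algorithm 1 runs in polynomial time even when $\Psi$ contains all maps. Its update factor equals $\prod_bx^{-\mu(b)\mathbf 1\{\psi(b)=a\}}$, so $q(\psi)=\prod_bQ(b,\psi(b))$ for a stochastic matrix $Q$. A round solves $\mu=\mu Q$, multiplies each $Q(b,a)$ by $x^{-\mu(b)}$, and renormalizes the rows.

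## 4 Conclusion

Learning CE and CCE in Markov games needs one bandit supermartingale, one backward induction and a counting argument. It would be interesting to know whether a variance-sensitive form of the supermartingale improves the dependence on $H$, or on $A_{\max}$ for CE.

## References

- J.-Y. Audibert and S. Bubeck (2010). Regret bounds and minimax policies under partial monitoring. *JMLR*.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Y. Bai, C. Jin, S. Mei, Z. Song and T. Yu (2022). Efficient Phi-regret minimization in extensive-form games via online mirror descent. arXiv:2205.15294.
- Y. Bai, C. Jin and T. Yu (2020). Near-optimal reinforcement learning with self-play. *NeurIPS*.
- A. Blum and Y. Mansour (2007). From external to internal regret. *JMLR*.
- A. Greenwald and A. Jafari (2003). A general class of no-regret learning algorithms and game-theoretic equilibria. *COLT*.
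- S. Huang, Y. Mu, G. Chen and Q. Jia (2026). Exploiting aggregate feedback for decentralized equilibrium learning in Markov games. arXiv:2611.22762.
- Z. Huang and J. Pan (2023). A near-optimal high-probability swap-regret upper bound for multi-agent bandits in unknown general-sum games. *UAI*.
- S. Ito (2020). A tight lower bound and efficient reduction for swap regret. *NeurIPS*.
- C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan (2018). Is Q-learning provably efficient? *NeurIPS*.
- C. Jin, Q. Liu, Y. Wang and T. Yu (2021). V-learning: a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.
- J. Liu, H. Luo, Z. Zhang and L. Ratliff (2026). Online learning for uninformed Markov games: empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205.
- W. Mao and T. Başar (2021). Provably efficient reinforcement learning in decentralized general-sum Markov games. arXiv:2110.05682.
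- W. Mao, L. Yang, K. Zhang and T. Başar (2022). On improving model-free algorithms for decentralized multi-agent reinforcement learning. *ICML*; arXiv:2110.05707.
- G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*; arXiv:1506.03271.
- A. Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Z. Song, S. Mei and Y. Bai (2021). When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184; *ICLR* 2022.
- G. Stoltz and G. Lugosi (2007). Learning correlated equilibria in games with compact sets of strategies. *Games Econ. Behav.*
- Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

## Appendix A: Proof of Theorem 2

**Notation.** Fix a player $i$ and drop her index, so that $A=A_i$, $L=L_i$, and so on. Let $s_h^k$, $r_h^k$ and $y_h^k$ be the state, reward and target at step $h$ of training episode $k$. Let $\overline V_h^k$ be the estimate at the start of that episode. At step $h$, for a distribution $\nu$ over joint actions, write
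$$\mathbb D_\nu[U](s)=\mathbb E_{\boldsymbol a\sim\nu,\ s'\sim\mathbb P_h(\cdot\mid s,\boldsymbol a)}\big[r_h(s,\boldsymbol a)+U(s')\big].$$

Let $V_h^k(s)$ be the player's expected remaining reward when Algorithm 3 enters step $h$ in state $s$ with pointer $k$, and put $V_{H+1}^k=0$. This function depends only on the game and the training episodes before $k$. By construction,
$$V_1^{\widehat\pi}(s_1)=\operatorname*{avg}_{k\in[K]}V_1^k(s_1),\qquad V_h^k(s)=\operatorname*{avg}_{j\in B_h^k(s)}\mathbb D_{\mu_h^j}[V_{h+1}^j](s)\quad\text{if }B_h^k(s)\ne\emptyset.\tag{1}$$

**Lemma A.1 (Per-state guarantee).** *With probability at least $1-p/m$, the following hold for every $(h,s)$ and every completed stage $B$ of $(h,s)$, where $n=|B|$:*
$$\max_{\psi\in\Psi}\ \operatorname*{avg}_{j\in B}\mathbb D_{\psi\diamond\mu_h^j}[\overline V_{h+1}^j](s)\le\operatorname*{avg}_{j\in B}y_h^j+3\beta_n,\tag{2}$$
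$$\operatorname*{avg}_{j\in B}\big(r_h^j+V_{h+1}^j(s_{h+1}^j)\big)\le\operatorname*{avg}_{j\in B}\mathbb D_{\mu_h^j}[V_{h+1}^j](s)+\beta_n.\tag{3}$$

*Proof.* Fix $(h,s)$ and a stage number. The visits of this stage occur at stopping times. If training ends first, pad the stage with zero losses and zero martingale increments.

At a visit in episode $j$, condition on everything up to the arrival at $s$. This determines $\mu_h^j$, $\overline V_{h+1}^j$ and $V_{h+1}^j$. The players draw their actions independently, so the mean loss of action $a$ is
$$f(a)=1-\tfrac1H\,\mathbb D_{a\times\mu_{h,-i}^j}[\overline V_{h+1}^j](s).$$
Lemma B.1 with $\eta=\sqrt{L/(An)}$ shows that, except with probability $|\Psi|^2e^{-L}$, the left side of (2) is at most $\operatorname{avg}_j\mathbb D_{\mu_h^j}[\overline V_{h+1}^j](s)+2\beta_n$.

For $U\in\{\overline V,V\}$, the variable $r_h^j+U_{h+1}^j(s_{h+1}^j)$ lies in $[0,H]$ and has conditional mean $\mathbb D_{\mu_h^j}[U_{h+1}^j](s)$. By Azuma–Hoeffding, the average error exceeds $\beta_n$ in a given direction with probability at most $e^{-2AL}\le e^{-L}$. Taking $U=\overline V$ completes (2), and taking $U=V$ gives (3).

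A union bound over $(h,s)$ and at most $K$ stage numbers bounds the failure probability by $3HSK|\Psi|^2e^{-L}=p/m$. ∎

**Lemma A.2 (Valid upper bound).** *On the event of Lemma A.1, every deviation $\phi$ satisfies $V_1^{\phi\diamond\widehat\pi}(s_1)\le\operatorname{avg}_{k\in[K]}\overline V_1^k(s_1)$.*

*Proof.* Fix the training data and run $\phi\diamond\widehat\pi$. Condition on the entire past, including the pointers, on entering step $h$ in state $s$ with pointer $k$. We claim that the expected remaining reward is at most $\overline V_h^k(s)$, and use backward induction on $h$.

The claim is trivial if $\overline V_h^k(s)=H-h+1$. This covers $h=H+1$ and the case $B_h^k(s)=\emptyset$.

Otherwise $\overline V_h^k(s)$ equals the right side of (2) for $B=B_h^k(s)$. The next pointer $j$ is uniform on $B$ and independent of the map $\psi$ selected by the deviator. Given $j$ and $\psi$, the joint action played has law $\psi\diamond\mu_h^j$. By induction, the expected remaining reward is at most the left side of (2), which proves the claim. Averaging over the initial pointer proves the lemma. ∎

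**Proof of Theorem 2.** Work on the event of Lemma A.1, and set
$$\delta_h^k=\max\{0,\ \overline V_h^k(s_h^k)-V_h^k(s_h^k)\},\qquad D_h=\sum_{k=1}^K\delta_h^k.$$
By (1) and Lemma A.2, no deviation gains more than $D_1/K$.

Suppose that episode $k$ is the $t$-th visit to $(h,s_h^k)$. If it lies in the first stage, then $t\le H$, and so $\delta_h^k\le H\le\sqrt{H^3AL/t}$. If it lies in stage $\tau+1\ge2$, then the value update, (1) and (3) give
$$\delta_h^k\le\operatorname*{avg}_{j\in B_h^k(s_h^k)}\delta_{h+1}^j+4\beta_{n_\tau}.\tag{4}$$
Since $\lfloor v\rfloor\ge v/2$ for $v\ge1$, we have $n_\sigma\le2H(n_{\sigma+1}-n_\sigma)$ for all $\sigma$. Summing over $\sigma<\tau$ gives $t\le2Hn_\tau+n_\tau+n_{\tau+1}\le5Hn_\tau$. Hence $4\beta_{n_\tau}\le9\sqrt{H^3AL/t}$.

Now sum over $k$. An episode $j$ in stage $\tau$ appears in (4) at most $n_{\tau+1}$ times, each with weight $1/n_\tau$. Its total weight is thus at most $1+1/H$. If $N_s$ is the number of visits to $(h,s)$, then $\sum_s\sum_{t\le N_s}t^{-1/2}\le2\sum_s\sqrt{N_s}\le2\sqrt{SK}$. Therefore
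$$D_h\le(1+1/H)\,D_{h+1}+18\sqrt{H^3SALK}.$$
As $D_{H+1}=0$ and $\sum_{h=0}^{H-1}(1+1/H)^h\le(e-1)H$, we obtain $D_1\le31\sqrt{H^5SALK}$.

A union bound over the players proves the first claim. The other two follow because $L_i\le A_i\iota$ for all maps and $L_i\le\iota$ for constant maps. ∎

## Appendix B: Adversarial Bandit with Low $\Psi$-Regret

**Problem setting.** There are $A$ actions. In round $t$, the past determines a vector $f_t\in[0,1]^A$. Algorithm 1 holds weights $q_t$, draws $a_t\sim\mu_t$, and observes $\ell_t\in[0,1]$ with $\mathbb E[\ell_t\mid\text{past},a_t]=f_t(a_t)$. Its regret against $\psi$ is
$$R_n(\psi)=\sum_{t=1}^n\langle\mu_t-\psi\diamond\mu_t,\ f_t\rangle.$$

**Lemma B.1.** *For all $n\ge1$ and $\eta,L>0$, with probability at least $1-|\Psi|^2e^{-L}$,*
$$\max_{\psi\in\Psi}R_n(\psi)\le L/\eta+\eta An.$$

*Proof.* Fix $\psi$. Consider one round, omit its index, and write $\xi=\psi\diamond\mu$. We use Bernoulli's inequality: $v^\theta\le1+\theta(v-1)$ for $v>0$ and $\theta\in[0,1]$.

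With $v=1/x$, this inequality and the fixed-point equation bound the normalizer of the update:
$$Z=\sum_{\psi'}q(\psi')\,x^{-(\psi'\diamond\mu)(a)}\le1-\mu(a)(1-1/x)\le1.$$
With $v=x$, it then gives
$$\frac{q(\psi)}{q^+(\psi)}=Z\,x^{\xi(a)}\le1-\mu(a)(1-1/x)+\xi(a)(x-1).\tag{5}$$
So far we have used only $x\ge1$.

For $x=1+\eta\ell/\mu(a)$, the bound $1/x\ge2-x$ gives $\mu(a)(1-1/x)=\eta\ell/x\ge\eta\ell-\eta^2/\mu(a)$. Taking expectations over $a\sim\mu$ and $\ell$,
$$\mathbb E\Big[\frac{q(\psi)}{q^+(\psi)}\,\Big|\,\text{past}\Big]\le1-\eta\langle\mu,f\rangle+\eta^2A+\eta\langle\xi,f\rangle\le e^{-\eta\langle\mu-\xi,f\rangle+\eta^2A}.$$
Hence
$$M_t=\frac{\exp\big(\eta R_t(\psi)-\eta^2At\big)}{q_{t+1}(\psi)}$$
is a nonnegative supermartingale with $M_0=|\Psi|$. Since $q_{n+1}(\psi)\le1$, Markov's inequality gives $\Pr(\eta R_n(\psi)-\eta^2An\ge L)\le|\Psi|e^{-L}$. A union bound over $\psi$ finishes the proof. ∎

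This completes the proof of Theorem 2.

## Appendix C: Proof of Theorem 3

### C.1 The CE-V-Learning algorithm

Again fix a player and drop her index. The parameters of Song et al. are
$$\alpha_t=\frac{H+1}{H+t},\qquad\alpha_t^j=\alpha_j\prod_{l=j+1}^t(1-\alpha_l),\qquad u_t=\frac{\alpha_t^t}{\alpha_t^1},$$
$$\eta_n=\sqrt{\frac{\iota}{An}},\qquad\overline\beta_t=cH^2A\sqrt{\frac\iota t}+\frac{2cH^2\iota}t.$$
We take $c\ge15$ and set $\eta_0=\eta_1$. The proof also works for any larger log factor $\iota$.

There are no stages. Each $(h,s)$ has $A$ sub-experts. At the $t$-th visit, a sub-expert $b$ that has been called $n-1$ times uses its own records $(w_\tau,\widehat\ell_\tau)$ to propose
$$q^b\propto\exp\Big(-\frac{\eta_{n-1}}{u_t}\sum_{\tau<n}w_\tau\widehat\ell_\tau\Big).$$
The player solves $\mu=\sum_b\mu(b)q^b$, calls $b\sim\mu$, and plays $a\sim q^b$. With $\widetilde V_h=\min\{\overline V_h,H-h+1\}$, her loss is $\ell=(H-h+1-r-\widetilde V_{h+1}(s'))/H$. The called sub-expert records $w_n=u_t$ and $\widehat\ell_n=\ell\,\mathbf 1_a/(q^b(a)+\eta_n)$.

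The estimates start at $\overline V_h=H$ for $h\le H$, with $\overline V_{H+1}=0$. They are updated by
$$\overline V_h(s)\leftarrow(1-\alpha_t)\overline V_h(s)+\alpha_t\big(r+\overline V_{h+1}(s')+\overline\beta_t\big).$$
The certified policy is Algorithm 3 with one change. If $(h,s_h)$ had $t\ge1$ visits before episode $k$, the pointer moves to the episode $k^j$ of the $j$-th visit with probability $\alpha_t^j$.

The definitions show that $u_t$ is increasing, and that
$$\sum_{j\le t}\alpha_t^j=1,\qquad\alpha_t^j=\frac{\alpha_tu_j}{u_t}\le\frac{2H}t,\qquad\sum_{t\ge j}\alpha_t^j\le1+\frac1H.\tag{6}$$
The last bound follows by telescoping $H\alpha_t^j=(H+t)\alpha_t^j-(H+t+1)\alpha_{t+1}^j$.

### C.2 Regret with random weights

Fix a sub-expert. Let $q_n$ be its proposal and $f_n$ the mean loss vector at its $n$-th call.

**Lemma C.1.** *Fix an action $a^\star$ and $n\le K$. With probability at least $1-Ke^{-\iota}$, if the $n$-th call occurs then*
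$$\sum_{\tau\le n}w_\tau\big(\langle q_\tau,f_\tau\rangle-f_\tau(a^\star)\big)\le6w_n\sqrt{An\iota}.$$

*Proof.* The sequence $\lambda_n=\eta_{n-1}/w_n$ is nonincreasing. Define
$$R_n=\sum_{\tau\le n}w_\tau\big(\langle q_\tau,f_\tau\rangle-f_\tau(a^\star)-2A\eta_\tau\big),\qquad q_n^+\propto q_ne^{-\eta_{n-1}\widehat\ell_n},\qquad M_n=\frac{e^{\lambda_nR_n}}{A\,q_n^+(a^\star)},$$
with $M_n=0$ if the call never occurs. Let $\mathbb E_n$ condition on everything up to the $n$-th call, before its actions are drawn.

Apply (5) to the constant maps, with $x=e^z$ and $z=\eta_{n-1}\ell/(q_n(a)+\eta_n)$. Using $\eta_{n-1}\le2\eta_n$ and $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$, we have
$$x-1\le\frac{\eta_{n-1}\ell}{q_n(a)},\qquad q_n(a)\Big(1-\frac1x\Big)\ge q_n(a)\Big(z-\frac{z^2}2\Big)\ge\eta_{n-1}\Big(\ell-\frac{2\eta_n}{q_n(a)}\Big).$$
Thus $\mathbb E_n[q_n(a^\star)/q_n^+(a^\star)]\le e^{-\lambda_n(R_n-R_{n-1})}$. In particular, $\mathbb EM_1\le1$.

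For $n\ge2$, we have $q_n\propto(q_{n-1}^+)^\rho$ with $\rho=\lambda_n/\lambda_{n-1}\in(0,1]$. Concavity gives $\frac1A\sum_aq_{n-1}^+(a)^\rho\le A^{-\rho}$, and so
$$\mathbb E_nM_n\le\frac{e^{\lambda_nR_{n-1}}}{A\,q_n(a^\star)}\le M_{n-1}^\rho\le1+M_{n-1}.$$
It follows that $\mathbb EM_n\le n$. By Markov's inequality, except with probability $Ke^{-\iota}$,
$$R_n\le(\iota+\log A)/\lambda_n\le2w_n\sqrt{An\iota}.$$
Adding $2A\sum_{\tau\le n}w_\tau\eta_\tau\le4w_n\sqrt{An\iota}$ proves the lemma. ∎

### C.3 Completing the proof

Fix $(h,s)$ and now index by visits. Let $b_j$ be the sub-expert called at visit $j$, and set
$$g_j(\psi)=\langle q_j^{b_j},f_j\rangle-f_j(\psi(b_j))\in[-1,1].$$
Apply Lemma C.1 to each sub-expert $b$ with $a^\star=\psi(b)$. After $t$ visits the call counts $n_b$ sum to $t$, so (6) and Cauchy–Schwarz give
$$\sum_{j\le t}\alpha_t^jg_j(\psi)\le6\alpha_t\sum_b\sqrt{An_b\iota}\le12HA\sqrt{\iota/t}.$$

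Before $b_j$ is drawn, $g_j(\psi)$ has conditional mean $\langle\mu_j-\psi\diamond\mu_j,f_j\rangle$. Also $\sum_j(\alpha_t^j)^2\le2H/t$ by (6). By Azuma–Hoeffding, replacing each $g_j(\psi)$ by its mean costs at most $2\sqrt{HA\iota/t}$ for all $\psi$, except with probability $A^Ae^{-A\iota}\le Ae^{-\iota}$. With these weights, each of the two Azuma–Hoeffding steps in Lemma A.1 costs $\sqrt{H^3\iota/t}$, except with probability $e^{-\iota}$.

Over all steps, states, sub-experts, actions and counts, the failure probability is at most
$$HSK\,(A^2K+A+2)\,e^{-\iota}\le p/m.$$
Outside this event, (2) and (3) hold for the $\alpha_t^j$-weighted averages, with $\widetilde V$ in place of $\overline V$ (also in $y$). Both error terms are at most
$$15H^2A\sqrt{\iota/t}\le\overline\beta_t\le\sum_{j\le t}\alpha_t^j\overline\beta_j.$$

After $t\ge1$ visits, unrolling the value update gives
$$\overline V_h^k(s)=\sum_{j\le t}\alpha_t^j\Big(r_h^{k^j}+\overline V_{h+1}^{k^j}(s_{h+1}^{k^j})+\overline\beta_j\Big).$$
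Since $\widetilde V\le\overline V$, this is at least the right side of the weighted form of (2). The induction of Lemma A.2 therefore bounds every deviator's remaining reward by $\widetilde V_h^k(s)$. Defining $\delta_h^k$ and $D_h$ as before, no deviation gains more than $D_1/K$.

At a first visit, $\delta_h^k\le H$. At later visits, (4) becomes $\delta_h^k\le\sum_{j\le t}\alpha_t^j(\delta_{h+1}^{k^j}+2\overline\beta_j)$. Summing over $k$ and using the last bound in (6),
$$D_h\le SH+\Big(1+\frac1H\Big)\Big(D_{h+1}+2\sum_s\sum_{j\le N_s}\overline\beta_j\Big)\le\Big(1+\frac1H\Big)D_{h+1}+O\big(H^2A\sqrt{SK\iota}+H^2S\iota^2\big).$$
Hence $D_1/K=O\big(H^3A\sqrt{S\iota/K}+H^3S\iota^2/K\big)$, which is at most $\varepsilon$ for the stated $K$. A union bound over the players proves Theorem 3. ∎
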